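# Optimal Likelihood-Free Discriminators: Curvature Gives Exactness to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator turns a black-box generator into a posterior sampler: draw a parameter, simulate, and keep the parameter if the output is accepted. Every choice of summary statistic, distance and kernel in rejection ABC has this form. Existing analyses pay for accuracy with more simulations and treat exponential families as the best case. This paper determines the cost of the best discriminator for smooth models with $n$ independent observations and $d$ parameters. Suppose the model is curved, which for $d=1$ means nonzero Efron curvature. Then order $n^{3d/4}$ simulations per draw are necessary for posterior error $o(n^{-1/2})$, and the same order suffices for an error smaller than every power of $1/n$. We also identify the limiting constant. In every other model satisfying Cramér's condition, including continuous exponential families, no fixed polynomial budget reaches all polynomial accuracies. A vanishing fraction of extra simulated observations removes this obstruction.

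## 1 Introduction

Likelihood-free inference seeks the posterior of a generator input $\theta\in\Theta\subset\mathbb R^d$ from one observed data set $x$. Kim et al. [1] proposed to replace hand-made summaries and distances by a discriminator, and to read the likelihood from the law of its scalar output. Their proposal raises a basic question. How accurately can one scalar verdict reproduce the likelihood, and how many simulations does that accuracy cost?

Let $p_0$ be the prior density and $X\sim p(\cdot|\theta)$ the generator output. A *discriminator* is any measurable function $D(X)\in[0,1]$. It may depend on the model, the prior and $x$, but it does not see the input that produced $X$. We draw $\theta\sim p_0$, simulate $X$, and keep $\theta$ with probability $D(X)$. The acceptance probability, the law of a kept parameter, and the error are
$$
A(D)=\int E_\theta[D]\,p_0(\theta)\,d\theta,\qquad p_D(\theta)=\frac{E_\theta[D]\,p_0(\theta)}{A(D)},\qquad \operatorname{err}(D)=\|p_D-p(\cdot|x)\|_1 .
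$$
Our object of study is
$$
A^\star(\epsilon)=\sup\{A(D):A(D)>0,\ \operatorname{err}(D)\le\epsilon\},\qquad \sup\emptyset=0 .
$$
Thus $1/A^\star(\epsilon)$ is the least expected number of simulations per draw. The target is the posterior given the full data, and no sufficient summary is assumed.

One expects this cost to keep growing as $\epsilon$ decreases, especially outside exponential families. We prove that in curved models its order stays at $n^{3d/4}$ over all polynomial accuracies beyond $n^{-1/2}$, the typical error of a Gaussian approximation. The reason is that some outputs of a curved generator are more informative than the observation. Accepting those outputs with a suitable tolerance blurs away exactly their excess information.

## 2 Previous Research

**Approximate Bayesian Computation:** Approximate Bayesian Computation (ABC) accepts an output whose summary is near the observed summary. For a $q$-dimensional sufficient summary and a ball of radius $h$, Barber et al. [2] obtain bias of order $h^2$ and cost of order $h^{-q}$, so error $\epsilon$ costs $\epsilon^{-q/2}$. Frazier et al. [3] and Li and Fearnhead [4] show that the tolerance must be $o(n^{-1/2})$ to recover the limiting shape of the summary posterior. Regression adjustment relaxes this requirement for first-order accuracy [4]. These results fix a summary and a family of kernels, whereas ours optimize over all acceptance rules.

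**Sufficiency and Learned Summaries:** The Pitman–Koopman–Darmois theorem restricts regular sufficient statistics of fixed dimension to exponential families, and it is the usual reason to expect a loss in ABC [5]. Higher-order asymptotic sufficiency adds further likelihood derivatives for each further order of accuracy [6]. Learned substitutes include posterior means [7], distances between posteriors [8], and neural summaries, for which Li and Tang [9] recently gave finite-sample guarantees. We know of no earlier determination of the best cost over all summaries and distances.

**Adversarial Likelihood-Free Inference:** Theorem 1 of [1] identifies the likelihood with the density of the discriminator output at its observed value. Its hypothesis places the discriminator within $1/2$ of the indicator of $x$. The relevant level set is then $\{x\}$, which a continuous generator never hits. We ask how probable an event carrying the same likelihood can be.

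**Compensating for the Tolerance:** Wilkinson [10] interprets an ABC kernel as added noise. Ratmann et al. [11] offset the tolerance by calibrating the number of simulated values under a parametric model for the summaries. We use the same compensation idea, but show that curvature supplies the extra information without extra observations. Statistical curvature is due to Efron [12], and its relation to the fluctuation of observed information to Efron and Hinkley [13].

## 3 Preliminary: Problems of Exact Matching

### 3.1 Motivation of Asymmetric Acceptance

A discriminator does not have to match the observation to be exact.

**Proposition 1** (*Exactness Without Matching*). *Let the data be $n$ independent pairs $(y_{i1},y_{i2})$ with $y_{i1}\sim N(0,1)$ and $y_{i2}|y_{i1}\sim N(\theta y_{i1},1)$. Put $S=\sum y_{i1}^2$ and $\hat\theta=\sum y_{i1}y_{i2}/S$. The discriminator*
$$
D(X)=\mathbf 1\{S(X)>S(x)\}\exp\Big(-\frac{(\hat\theta(X)-\hat\theta(x))^2}{2\,(1/S(x)-1/S(X))}\Big)
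$$
*satisfies*
$$
E_\theta D=E\big[(1-S(x)/S(X))_+^{1/2}\big]\,e^{-S(x)(\theta-\hat\theta(x))^2/2},
$$
*where the first factor is free of $\theta$. Hence $\operatorname{err}(D)=0$.*

The statistic $S$ fluctuates by a relative amount $n^{-1/2}$, so the first factor has order $n^{-1/4}$.

### 3.2 Zero Error Problem

Zero error is not attainable in general, even in a curved model.

**Proposition 2** (*No Exact Discriminator*). *In the Cauchy location model, with a prior positive on an interval, $A^\star(0)=0$ for every $n$ and every $x$.*

We therefore aim at an error below every power of $1/n$. Both propositions are proved in Appendix A.

### 3.3 Curved and Flat Generators

A data set now consists of $n$ independent observations with density $f(y|\theta)>0$ with respect to a $\sigma$-finite measure on a Borel subset of a Euclidean space. Discrete observations are allowed. The real data are drawn at $\theta^*$, and $P_*,E_*$ refer to this value. We call the generator *regular* if the following hold.

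1. $\Theta$ is compact and convex, $\theta^*$ is interior, $p_0$ is continuous, and $p_0(\theta^*)>0$.
2. $l(y,\theta)=\log f(y|\theta)$ is $C^\infty$ in $\theta$. The envelopes $M_j(y)=\sup_\Theta\|\nabla^jl(y,\theta)\|$ satisfy $\sup_\theta E_\theta M_j^q<\infty$ for all $j,q\ge1$.
3. The model is identifiable, and its Fisher information $I$ at $\theta^*$ is nonsingular.

Let $s(y)=\nabla l(y,\theta^*)$ be the score and $J(y)=-\nabla^2l(y,\theta^*)$ the observed information. Write
$$
J=I+\Gamma s+r,
$$
where the linear map $\Gamma$ makes the symmetric matrix $r$ uncorrelated with $s$ under $P_*$. Put
$$
Z_n(x)=n^{-1/2}\sum_i s(x_i),\qquad G_n(x)=n^{-1/2}\sum_i r(x_i).
$$
Let $G$ be the Gaussian limit of $G_n$. Its support $\mathcal V$ is a linear space of symmetric matrices, and $r\in\mathcal V$ almost surely.

The generator is **curved** if $\mathcal V$ contains a positive definite matrix, and **flat** otherwise. Separating $\mathcal V$ from the positive definite cone shows that it is flat exactly when
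$$
\operatorname{tr}(Qr)=0\quad\text{a.s. for some nonzero }Q\succeq0. \tag{1}
$$
For $d=1$ we have $\operatorname{Var}r=\gamma^2I^2$, where $\gamma$ is Efron's curvature, so curved means $\gamma>0$.

## 4 Optimal Likelihood-Free Discriminators

### 4.1 Adversarial Characterization

The best discriminator solves a convex adversarial problem. This holds for any dominated model and any $x$ with a well-defined posterior. For bounded $h:\Theta\to\mathbb R$, write $\bar h(X)=E[h(\theta)|X]$.

**Theorem 1.** *With $X$ drawn from the prior predictive law,*
$$
A^\star(\epsilon)=\inf_{h\in L^\infty(\Theta)}E\big(1+\epsilon\|h\|_\infty+\bar h(X)-\bar h(x)\big)_+ . \tag{2}
$$
*An optimal discriminator exists whenever $A^\star(\epsilon)>0$. If some discriminator has error below $\epsilon$, a minimizer $h$ exists too. Every optimal discriminator then almost surely accepts when $\bar h(X)>\bar h(x)-1-\epsilon\|h\|_\infty$ and rejects under the reverse strict inequality.*

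**Remark.** This is a generalized Neyman–Pearson lemma in the sense of [14]; see Appendix A. At $\epsilon=0$, $A^\star$ is the zonoid depth [15] of the observed posterior among simulated posteriors. As in [1], the loss raises a critic at the real observation and lowers it on fakes. Here the critic must be a posterior expectation, which prevents it from isolating $x$.

### 4.2 Acceptance Probability

For $w\in\mathbb R^d$ and a symmetric matrix $T$, define the heat polynomials
$$
H_\alpha(w,T)=\partial_v^\alpha\exp\big(v\cdot w-\tfrac12v^\top Tv\big)\Big|_{v=0},
$$
and let $\mathcal H_k$ be the span of those with $1\le|\alpha|\le2k$. For $g\in\mathcal V$, let $T$ have the law of $G-g$, and set
$$
C_k(g)=\inf_{h\in\mathcal H_k}E\int_{\mathbb R^d}\big(1-h(w,T)\big)_+dw,\qquad \underline C(g)=E\big[\det(2\pi T)^{1/2};\,T\succ0\big]. \tag{3}
$$

**Theorem 2** (*Optimal Cost*). *Let the generator be regular and $k\ge1$ an integer. Suppose $n^{k/2}\epsilon_n\to0$ and $n^{(k+1)/2}\epsilon_n\to\infty$. Then, under $P_*$,*
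$$
\Big(G_n(x),\ n^{3d/4}A^\star(\epsilon_n)\Big)\ \Longrightarrow\ \Big(G,\ \frac{p_0(\theta^*)}{\det I}\,C_k(G)\Big).
$$
*For every $g\in\mathcal V$, a curved generator has $0<\underline C(g)\le C_{k+1}(g)\le C_k(g)<\infty$, and a flat generator has $C_k(g)=0$.*

The lower bound $\underline C$ does not depend on $k$. We write $V_n\asymp_Pv_n$ when both $V_n/v_n$ and $v_n/V_n$ are bounded in probability.

**Corollary 1** (*Exactness to All Orders*). *Let the generator be regular and curved. If $\epsilon_n=o(n^{-1/2})$ and $\epsilon_n\ge n^{-m}$ for some $m$, then*
$$
A^\star(\epsilon_n)\asymp_P n^{-3d/4}.
$$
*The same conclusion holds for some sequence $\epsilon_n$ that is $o(n^{-m})$ for every $m$.*

The proofs are in Appendices B and C. To see the mechanism, put $\theta=\theta^*+n^{-1/4}v$. The ratio of the fake likelihood to the real one is approximately proportional to $\exp(v\cdot W-\frac12v^\top Tv)$, where $W$ is the rescaled score mismatch and $T$ the rescaled excess information. The rule
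$$
\kappa_0(w,T)=\mathbf 1\{T\succ0\}\exp\big(-\tfrac12w^\top T^{-1}w\big) \tag{4}
$$
averages this ratio to a constant in $v$. The proof shows that it leaves enough room to cancel any finite number of derivatives exactly at finite $n$.

**Remark.** For $d=k=1$ and $\gamma>0$, the limit at $G=g$ is
$$
p_0(\theta^*)\sqrt{\gamma/I}\ \inf_{t>0}\frac4{3t}\,E\Big(t+N-\frac g{\gamma I}\Big)_+^{3/2},\qquad N\sim N(0,1).
$$
Indeed, symmetry in $w$ reduces (3) to $h=(w^2-T)/t$.

**Remark.** For an independent uniform variable $V$, the scalar $V/D(X)$ has density $E_\theta D$ throughout $[0,1]$. Corollary 1 therefore gives a one-dimensional likelihood of the kind sought in [1], up to normalization and an error below every power of $1/n$.

**Remark.** A proposal density bounded by $Cn^{d/2}p_0$ improves acceptance by at most a factor $Cn^{d/2}$. The discriminator in the proof accepts with probability of order $n^{-d/4}$ across the posterior bulk. Thus $n^{d/4}$ is the cost that remains after a good proposal is found.

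### 4.3 Flat Generators

**Theorem 3** (*Cost of Flatness*). *Let the generator be regular, and suppose (1) holds with $Q$ of rank $\rho\ge1$. Assume Cramér's condition $\limsup_{|t|\to\infty}|E_*e^{it\cdot s}|<1$. If $\epsilon_n\to0$ and $\epsilon_n\ge n^{-m}$ for some $m$, then for every $\eta>0$,*
$$
A^\star(\epsilon_n)=O_P\big(n^{-d/2}\epsilon_n^{\rho/2-\eta}\big).
$$

The proof is in Appendix D. Together with Corollary 1, it gives a dichotomy.

**Corollary 2.** *A regular generator satisfying Cramér's condition is curved if and only if there is an $M$ such that $P_*\big(A^\star(n^{-m})\ge n^{-M}\big)\to1$ for every $m$.*

### 4.4 Longer Simulations

If the generator can produce a slightly longer data set, curvature is unnecessary.

**Theorem 4.** *Let the generator be regular and $b\in[1/2,1)$. Let each simulated data set contain $n+\lfloor n^b\rfloor$ observations, while the real one contains $n$. If $\epsilon_n=o(n^{b-1})$ and $\epsilon_n\ge n^{-m}$ for some $m$, then*
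$$
A^\star(\epsilon_n)\asymp_P n^{-d/2-(1-b)d/2}.
$$

**Remark.** Rejection sampling from the prior costs order $n^{d/2}$ even when the likelihood can be evaluated. Taking $b$ near one comes within any positive power of $n$ of this cost. The proof is in Appendix C.

## 5 Examples

**Curved generators:** In a regular symmetric location family, $s$ is odd and $J$ is even in $y-\theta^*$. The family is therefore curved unless $J$ is constant, which is the Gaussian case. In particular, Cauchy location admits every polynomial accuracy at cost $O_P(n^{3/4})$, although its minimal sufficient statistic is the whole ordered sample.

Logistic regression with simulated standard Gaussian covariates $z$ is curved in every dimension. There $J$ is a positive continuous function of $z$ times $zz^\top$. Since $E_*[s|z]=0$, we have $\Gamma=0$, and $\operatorname{tr}(QJ)$ is nonconstant for every nonzero $Q\succeq0$.

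**Flat generators:** A $d$-parameter natural exponential family has constant $J$, so $\rho=d$. Under Cramér's condition, no summary or kernel improves the exponent in the cost $\epsilon^{-d/2}$ found in [2].

Flatness also occurs outside exponential families. In the Cauchy location–scale model, $\log(\theta_2^2+(y-\theta_1)^2)$ is harmonic in $\theta$. Hence $\operatorname{tr}J$ is constant in $y$, and $\rho=2$.

## 6 Conclusions

This paper makes three contributions. First, it characterizes the optimal discriminator as a threshold on one posterior expectation. Second, it finds the optimal cost with its limiting constant, and shows that curvature gives accuracy to all orders without changing the order of that cost. Third, it shows that flatness prevents this under Cramér's condition, while slightly longer simulations restore it.

## Broader Impact

The results describe what the best acceptance rule can achieve, and so provide a benchmark for learned summaries and distances. They do not bound the cost of learning that rule: our construction uses the model's likelihood derivatives. They assume a correctly specified model, independent observations and fixed $d$. The impossibility results concern rules that judge one simulated data set at a time. They do not cover regression adjustment, signed weights, or rules that also inspect $\theta$.

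## Appendix A: Finite-Sample Results

**Proof of Proposition 1.** The law of $S(X)$ is free of $\theta$, and $\hat\theta(X)$ given $S(X)$ is $N(\theta,1/S(X))$. For $V\sim N(\theta,v_1)$,
$$
Ee^{-(V-t)^2/(2v_2)}=\sqrt{\frac{v_2}{v_1+v_2}}\;e^{-(\theta-t)^2/(2(v_1+v_2))}.
$$
Take $t=\hat\theta(x)$, $v_1=1/S(X)$ and $v_2=1/S(x)-1/S(X)$. The exponential factor is proportional to the observed likelihood. ∎

**Proof of Proposition 2.** Zero error implies $E_\theta D=a\,p(x|\theta)$ on an interval, for some $a>0$. Both sides are holomorphic on $|\operatorname{Im}\theta|<1$, so they agree on that strip. Let $\theta=x_1+i(1-\eta)$ with $\eta\downarrow0$. Then
$$
|1+(y-\theta)^2|=|y-x_1+i\eta|\,|y-x_1-i(2-\eta)|.
$$
It follows that $|E_\theta D|\le(\int|f(y|\theta)|dy)^n=O(\log^n(1/\eta))$, whereas $|p(x|\theta)|\ge c/\eta$. This is a contradiction. ∎

**Proof of Theorem 1.** Define
$$
\Lambda(D,h)=E\big[D(X)\big(1+\epsilon\|h\|_\infty+\bar h(X)-\bar h(x)\big)\big].
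$$
If $A(D)=0$ this is zero. Otherwise it equals
$$
A(D)\Big(1+\epsilon\|h\|_\infty+\int h\,\big(p_D-p(\cdot|x)\big)\Big).
$$
Its infimum over $h$ is then $A(D)$ if $\operatorname{err}(D)\le\epsilon$, and $-\infty$ if not.

The discriminators form a weak* compact convex set. The function $\Lambda$ is continuous and linear in $D$, and convex in $h$. The minimax theorem [16] gives $\max_D\inf_h\Lambda=\inf_h\max_D\Lambda$, which is (2), with the maximum attained.

If $\operatorname{err}(D_0)<\epsilon$, the objective in (2) is at least $A(D_0)(\epsilon-\operatorname{err}(D_0))\|h\|_\infty$. A minimizing sequence is therefore bounded and has a weak* convergent subsequence. Along it $\bar h$ converges pointwise. Lower semicontinuity of the norm and Fatou's lemma show that the limit is a minimizer. For optimal $D$ and $h$,
$$
A^\star\le\Lambda(D,h)\le\max_{D'}\Lambda(D',h)=A^\star,
$$
which forces the threshold form. ∎

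Formula (2) also shows that $A^\star$ is upper semicontinuous in the posterior, and hence measurable in $x$.

## Appendix B: Reduction to Deterministic Observations

Tensor norms are Euclidean. Write
$$
\theta_u=\theta^*+\frac u{\sqrt n},\qquad L(\theta)=\frac{p(x|\theta)}{p(x|\theta^*)},\qquad \bar L=\int Lp_0,\qquad \Theta_n=\Big\{\theta\in\Theta:|\theta-\theta^*|>\frac{\log n}{\sqrt n}\Big\}.
$$
Let $\phi$ be the $N(0,I)$ density, and let $U\subset\operatorname{int}\Theta$ be a closed ball centered at $\theta^*$.

By assumption 2, every derivative of $f(\cdot|\theta)$ is bounded in $L^1$, uniformly in $\theta$. Taylor's formula and Fubini's theorem make $\theta\mapsto f(\cdot|\theta)$ smooth in $L^1$. This justifies differentiation under $E_\theta D$ and the identities $E_*s=0$, $E_*J=I$. Integrating along a segment also gives, for functions $\zeta$ with uniformly bounded second moments,
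$$
|E_\theta\zeta-E_{\theta'}\zeta|\le|\theta-\theta'|\sup_{\vartheta}E_\vartheta[|\zeta|M_1]. \tag{5}
$$

For an index set $S$ with $|S|\le2n$, put
$$
N_j^S(X)=n^{-1/2}\sup_{\theta\in U}\Big\|\sum_{i\in S}\big(\nabla^jl(X_i,\theta)-E_*\nabla^jl(\cdot,\theta)\big)\Big\|.
$$
We omit $S$ when $S=\{1,\dots,n\}$. Call a deterministic sequence of observations, possibly along a subsequence of $n$, *typical* if:

- $Z_n(x)\to z$ and $G_n(x)\to g$, with $G_n(x)\in\mathcal V$;
- $N_j(x)$ is bounded for each $j\ge1$;
- $\int_{\Theta_n}Lp_0=o(n^{-m})$ for every $m$.

**Lemma 1.**

*(a) Each moment of $N_j^S(X)$ is bounded under $P_{\theta_u}$, uniformly in large $n$, in $S$ and in $|u|\le1$.*

*(b) There are events $\Omega_n$, depending on $X_1,\dots,X_n$, such that $P_*(\Omega_n^c)+\sup_{\theta\in\Theta_n}P_\theta(\Omega_n)\le Ce^{-c\log^2n}$.*

*(c) Every subsequence has a further subsequence along which the real data sets can be coupled to be almost surely typical, with $g$ distributed as $G$.*

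**Proof.** (a) For fixed $\theta\in U$, each summand has bounded moments, and its mean is $O(n^{-1/2})$ by (5). Rosenthal's inequality bounds the moments of the normalized sum, uniformly in $\theta$. Apply this for $j$ and $j+1$, and use the Sobolev inequality $\sup_U|\zeta|^q\le C\int_U(|\zeta|^q+|\nabla\zeta|^q)$ for $q>d$.

(b) For large $K$, the map $\theta\mapsto E_\theta[s\mathbf 1\{|s|\le K\}]$ has nonsingular derivative at $\theta^*$. Each parameter outside a neighborhood of $\theta^*$ is separated from $\theta^*$ by the mean of an indicator. By continuity and compactness, finitely many indicators suffice. Hence some bounded vector statistic $\zeta$ satisfies $|E_\theta\zeta-E_*\zeta|\ge2c|\theta-\theta^*|$ on $\Theta$. Take
$$
\Omega_n=\Big\{\Big|n^{-1}\sum_{i\le n}\zeta(X_i)-E_*\zeta\Big|\le c\log n/\sqrt n\Big\}
$$
and apply Hoeffding's inequality to each coordinate.

(c) We have $E_*[\mathbf 1_{\Omega_n}\int_{\Theta_n}Lp_0]=\int_{\Theta_n}P_\theta(\Omega_n)p_0$. By (a), (b) and the central limit theorem, the vector
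$$
\Big(Z_n,\ G_n,\ e^{(\log n)^{3/2}}\!\int_{\Theta_n}Lp_0,\ N_1,\ N_2,\dots\Big)
$$
is tight in $\mathbb R^{\mathbb N}$. The theorems of Prokhorov and Skorokhod give an almost surely convergent coupling along a further subsequence. Draw each data set from its conditional law given this vector. ∎

From now on we fix a typical sequence. Constants may depend on it, but not on $n$. On $|u|\le\log n$,
$$
n^{-1}\nabla^2\log L(\theta_u)=-I+O(\log n/\sqrt n).
$$
Thus $\log L(\theta_u)=u\cdot Z_n(x)-\frac12u^\top Iu+o(1)$ uniformly on this set. Consequently,
$$
\bar L\sim\frac{n^{-d/2}p_0(\theta^*)}{\phi(z)\det I},\qquad \int_{|u|\le\log n}|u|^qL(\theta_u)\,du=O(1)\quad(q\ge0). \tag{6}
$$
Both $L(\theta_u)$ and $p_0(\theta_u)$ are bounded above and away from zero on $|u|\le1$.

For a discriminator $D$, put $F(\theta)=E_\theta D/L(\theta)$ and $a=A(D)/\bar L$. Then $\operatorname{err}(D)=(a\bar L)^{-1}\int|F-a|Lp_0$. Therefore $\operatorname{err}(D)\le\epsilon$ implies
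$$
\int_{|u|\le1}|F(\theta_u)-a|\,du\le C\epsilon a, \tag{7}
$$
with $C$ independent of $D$.

## Appendix C: Proofs of Theorems 2 and 4

### C.1 The Limit Problem

Let $\nu$ be any Gaussian law on symmetric matrices, possibly degenerate or noncentered. Put $\lambda=dw\otimes\nu$, and define $C_k$ and $\underline C$ by (3) with $T\sim\nu$.

Call $h=\sum c_\alpha H_\alpha\in\mathcal H_k$ *coercive* if its leading form $\sum_{|\alpha|=2k}c_\alpha w^\alpha$ is positive for $w\ne0$. Let $\mathcal Z$ be the convex set of vectors
$$
\Big(\int\kappa H_\alpha\,d\lambda\Big)_{0\le|\alpha|\le2k+1},
$$
where $\kappa$ ranges over continuous, compactly supported functions with values in $[0,1]$. The first coordinate corresponds to $H_0=1$.

**Lemma 2.** *(a) $C_k$ is finite, and its infimum can be restricted to coercive $h$. (b) If $\underline C>0$, then $C_k\ge\underline C$, and $(c,0,\dots,0)$ is interior to $\mathcal Z$ for every $0<c<C_k$.*

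**Proof.** (a) For fixed $T$, the polynomial $H_\alpha$ is $w^\alpha$ plus terms of lower degree in $w$. A coercive $h$ satisfies
$$
(1-h)_+\le C(1+\|T\|)^{2k}\,\mathbf 1\{|w|\le C(1+\|T\|)\},
$$
which is $\lambda$-integrable. Fix a coercive $h_0$ with leading form $|w|^{2k}$.

If $\int(1-h)_+d\lambda<\infty$, the leading form of $h$ is nonnegative. Otherwise, for every $T$, the set $\{w:h\le0\}$ would have infinite measure. Hence $(1-\eta)h+\eta h_0$ is coercive for $0<\eta<1$. Use convexity of the objective and let $\eta\downarrow0$.

(b) Identify a linear functional on $\mathcal Z$ with a polynomial $h=\sum_{|\alpha|\le2k+1}c_\alpha H_\alpha$. Its supremum over $\mathcal Z$ is $\int h_+d\lambda$. For $T\succ0$, the function (4) satisfies
$$
\int\kappa_0(w,T)\,e^{v\cdot w-v^\top Tv/2}\,dw=\det(2\pi T)^{1/2}\qquad\text{for all }v .
$$
Differentiating in $v$ shows that its moment vector is $(\underline C,0,\dots,0)$. These integrals converge absolutely because $\nu$ is Gaussian.

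A nonzero $h$ is nonzero $\lambda$-almost everywhere, and $0<\kappa_0<1$ on a set of positive measure. So $\int\kappa_0h\,d\lambda<\int h_+d\lambda$ for every nonzero $h$. By separation, $(\underline C,0)$ is interior to $\mathcal Z$.

Let $C'=\sup\{c:(c,0)\in\overline{\mathcal Z}\}$. Testing against $1-h$ with $h\in\mathcal H_k$ gives $\underline C<C'\le C_k$. Since $0\in\mathcal Z$, convexity makes $(c,0)$ interior for all $0<c<C'$.

A supporting hyperplane at $(C',0)$ gives a nonzero polynomial $t-h$, with $h$ spanned by the $H_\alpha$ for $1\le|\alpha|\le2k+1$, such that
$$
\int(t-h)_+d\lambda\le tC'.
$$
At the interior point we get $t\underline C<tC'$. Hence $t>0$, and we normalize $t=1$.

Replace $h$ by its even part in $w$. By convexity and the symmetry of $\lambda$, the integral does not increase. Since $H_\alpha(-w,T)=(-1)^{|\alpha|}H_\alpha(w,T)$, the even part lies in $\mathcal H_k$. Thus $C_k\le C'$. ∎

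### C.2 Local Limit of the Likelihood Ratio

We treat both theorems together. The simulated data set has $n'=n+\tau\lfloor\sigma\rfloor$ observations, where
$$
\sigma=n^b,\qquad \delta=\sqrt{\sigma/n}.
$$
Theorem 2 has $\tau=0$ and $b=1/2$, so that $\delta=n^{-1/4}$. Theorem 4 has $\tau=1$. Let $\nu$ be the law of $\tau I+\mathbf 1\{b=1/2\}(G-g)$.

Define
$$
\xi(\theta)=\log\frac{p(X|\theta)}{p(X|\theta^*)}-\log L(\theta),
$$
$$
W_\theta=\sigma^{-1/2}\nabla\xi(\theta),\qquad T_\theta=-\sigma^{-1}\nabla^2\xi(\theta),\qquad B_\alpha(\theta)=\sigma^{-|\alpha|/2}e^{-\xi(\theta)}\partial^\alpha e^{\xi(\theta)}.
$$
Write $W,T$ for the values at $\theta^*$. Since $F=E_*[De^\xi]$,
$$
\sigma^{-|\alpha|/2}\partial^\alpha F(\theta)=E_*\big[De^{\xi(\theta)}B_\alpha(\theta)\big]=\frac{E_\theta[DB_\alpha(\theta)]}{L(\theta)}. \tag{8}
$$
Let $Z_n(X)$ and $G_n(X)$ sum over all $n'$ observations, with the same normalization $n^{-1/2}$. Then
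$$
\delta W=Z_n(X)-Z_n(x),\qquad T=\frac{n'-n}\sigma I+\frac{\sqrt n}\sigma\big(G_n(X)-G_n(x)+\delta\,\Gamma W\big). \tag{9}
$$

Fix $k$ and split the simulated indices into halves $S_1,S_2$. Put
$$
R_i=C_0+\sum_{j=2}^{2k+2}N_j^{S_i}(X),\qquad R=R_1+R_2 .
$$
For a large constant $C_0\ge1$, typicality gives $\sup_U\|\nabla^j\xi\|\le\sigma R$ for $2\le j\le2k+2$.

By the chain rule, $B_\alpha$ is a sum of products of at most $|\alpha|$ entries of the tensors $\sigma^{-j/2}\nabla^j\xi$. Removing all terms with a factor of order $j\ge2$ leaves $W_\theta^\alpha$. Removing only those with a factor of order $j\ge3$ leaves $H_\alpha(W_\theta,T_\theta)$. Thus, on $U$ and for $1\le|\alpha|\le2k+2$,
$$
\begin{aligned}
|B_\alpha(\theta)-W_\theta^\alpha|&\le CR(|W_\theta|+R)^{|\alpha|-1},\\
|B_\alpha(\theta)-H_\alpha(W_\theta,T_\theta)|&\le C\sigma^{-1/2}(|W_\theta|+R)^{|\alpha|}.
\end{aligned} \tag{10}
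$$
For $|u|\le\log n$, Taylor's formula gives
$$
|W_{\theta_u}-W|\le\delta|u|R,\qquad \|T_{\theta_u}-T\|\le\frac{|u|R}{\sqrt n},\qquad |\xi(\theta_u)|\le\delta|u||W|+\delta^2|u|^2R. \tag{11}
$$

We use Esseen's inequality [17]: for a random vector $V\in\mathbb R^q$ and $h>0$,
$$
\sup_yP(|V-y|\le h)\le C_qh^q\int_{|t|\le1/h}|Ee^{it\cdot V}|\,dt. \tag{12}
$$

**Lemma 3.**

*(a) For fixed $q,K\ge1$, $\ \sup_{|u|\le1}E_{\theta_u}\big[R^q;\,|W_{\theta_u}|\le KR\big]=O(\delta^d)$.*

*(b) For continuous, compactly supported $\Phi$, $\ \delta^{-d}E_*\Phi(W,T)\to\phi(z)\int\Phi\,d\lambda$.*

**Proof.** (a) The integrand is at most $\sum_{i=1,2}(2R_i)^q\mathbf 1\{|W_{\theta_u}|\le2KR_i\}$. Condition on half $i$. Then $\delta W_{\theta_u}$ is a constant plus $n^{-1/2}$ times the sum of the scores at $\theta_u$ from the other half.

These scores are centered, have bounded third moments, and have covariance tending to $I$. So the normalized sum has characteristic function at most $e^{-c|t|^2}$ in modulus for $|t|\le n^{1/4}$. Apply (12) with $h=2K\delta R_i\ge n^{-1/4}$. The expectation is at most $C\delta^d\sum_iE_{\theta_u}R_i^{q+d}$, and Lemma 1(a) applies.

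(b) We use the smoothing method of [18]. Choose a continuous, integrable $\chi>0$ whose Fourier transform $\hat\chi$ has compact support. A product of Fejér kernels convolved with a Gaussian will do. For a vector $\omega$ and a symmetric matrix $\Xi$, Fourier inversion gives
$$
\delta^{-d}E_*\big[\chi(W)e^{i\omega\cdot W+i\operatorname{tr}\Xi G_n(X)}\big]
=\frac1{(2\pi)^d}\int\hat\chi(\delta t-\omega)\,e^{-it\cdot Z_n(x)}\,E_*e^{it\cdot Z_n(X)+i\operatorname{tr}\Xi G_n(X)}\,dt .
$$
The integrand vanishes unless $|t|\le Cn^{1/4}$. Since $s$ and $r$ are uncorrelated, the last expectation has modulus at most
$$
\exp\big(-\tfrac12t^\top It+C(|t|+\|\Xi\|)^3/\sqrt n\big)\le C'e^{-c|t|^2}
$$
on this range. By the central limit theorem and dominated convergence, the limit is $\hat\chi(-\omega)\,\phi(z)\,Ee^{i\operatorname{tr}\Xi G}$.

By Lévy's continuity theorem, the law of $(W,G_n(X))$ weighted by $\delta^{-d}\chi(w)$ converges weakly to $\phi(z)\chi(w)dw\otimes\operatorname{Law}(G)$. Dividing by $\chi$ gives convergence against compactly supported continuous functions. Finally, by (9), $T$ differs from $\tau I+\mathbf 1\{b=1/2\}(G_n(X)-g)$ by $o(1)$ when $W$ and $G_n(X)$ are bounded. To remove the latter restriction, note that $\|G_n(X)\|\le CR$ when $W$ is bounded. By (a), the event $\{|W|\le C,\ R>K\}$ has probability $O(\delta^d/K)$. Let $n\to\infty$ and then $K\to\infty$. ∎

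### C.3 Upper Bound for Every Discriminator

**Lemma 4.** *If $\epsilon_n=o(\delta^{2k})$, then $\limsup n^{d/2}\delta^{-d}A^\star(\epsilon_n)\le p_0(\theta^*)C_k/\det I$.*

**Proof.** Let $\operatorname{err}(D)\le\epsilon_n$, and let $\psi$ be a smooth probability density supported in the open unit ball. By (7), $\int\psi(u)F(\theta_u)du=a(1+o(1))$. For $1\le|\alpha|\le2k$, integration by parts and (7) give
$$
\int\psi(u)\,\sigma^{-|\alpha|/2}(\partial^\alpha F)(\theta_u)\,du=(-\delta)^{-|\alpha|}\int\partial^\alpha\psi(u)\,\big(F(\theta_u)-a\big)\,du=o(a).
$$
Both estimates are uniform in $D$.

Fix a coercive $h=\sum c_\alpha H_\alpha$ and put $h_n(\theta)=\sum c_\alpha B_\alpha(\theta)$. By (8) and $0\le D\le1$,
$$
\begin{aligned}
a(1+o(1))&=\int\psi(u)\,E_*\big[De^{\xi(\theta_u)}(1-h_n(\theta_u))\big]\,du\\
&\le\sup_{|u|\le1}E_*\big[e^{\xi(\theta_u)}(1-h_n(\theta_u))_+\big].
\end{aligned} \tag{13}
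$$
The last expression does not involve $D$.

Coercivity and (10) give $h_n(\theta)\ge c|W_\theta|^{2k}-CR(|W_\theta|+R)^{2k-1}$. Hence
$$
(1-h_n(\theta))_+\le CR^{2k}\,\mathbf 1\{|W_\theta|\le CR\}.
$$
Split the expectation in (13) at $R=K$. On $\{R>K\}$, change measure to $P_{\theta_u}$ and apply Lemma 3(a) with $q=2k+1$. This part is at most $C\delta^d/K$.

On $\{R\le K\}$, the integrand vanishes unless $(W,T)$ lies in a fixed compact set. There it equals $(1-h(W,T))_++o(1)$ uniformly, by (10) and (11). Lemma 3(b), followed by $K\to\infty$, yields
$$
\limsup\delta^{-d}a\le\phi(z)\int(1-h)_+d\lambda .
$$
Now use $A(D)=a\bar L$, (6) and Lemma 2(a). ∎

### C.4 Construction of the Discriminator

**Lemma 5.** *If $\underline C>0$ and $\epsilon_n/\delta^{2k+2}\to\infty$, then $\liminf n^{d/2}\delta^{-d}A^\star(\epsilon_n)\ge p_0(\theta^*)C_k/\det I$.*

**Proof.** Fix $0<c_*<C_k$. By Lemma 2(b), there are finitely many continuous, compactly supported $\kappa_i\in[0,1]$ whose moment vectors contain $(c_*,0)$ in the interior of their convex hull. This property survives small perturbations of those vectors. Put
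$$
D_i=\kappa_i(W,T)\,\mathbf 1\{R\le K\}\,\mathbf 1_{\Omega_n}.
$$
We claim that for $|\alpha|\le2k+1$,
$$
\limsup_n\Big|\frac{E_*[D_iB_\alpha(\theta^*)]}{\phi(z)\delta^d}-\int\kappa_iH_\alpha\,d\lambda\Big|\le\frac CK ,
$$
with $C$ independent of $K$. Indeed, (10) replaces $B_\alpha$ by $H_\alpha$ at a cost of $o(\delta^d)$. Lemma 1(b) removes $\Omega_n$. Lemma 3(a) removes $\{R\le K\}$ at a cost of $C\delta^d/K$, since $\kappa_iH_\alpha$ is bounded with compact support. Lemma 3(b) gives the limit of what remains.

Fix $K$ large. For all large $n$, some convex combination $D$ of the $D_i$ then satisfies exactly
$$
E_*D=a_n:=c_*\phi(z)\delta^d,\qquad E_*[DB_\alpha(\theta^*)]=0\quad(1\le|\alpha|\le2k+1).
$$
This $D$ takes values in $[0,1]$. By (8), $F(\theta^*)=a_n$, and all derivatives of $F$ of orders $1,\dots,2k+1$ vanish at $\theta^*$.

On $\{D>0\}$, both $W$ and $R$ are bounded. Since $\delta\log n\to0$, (10) and (11) bound $e^{\xi(\theta_u)}|B_\alpha(\theta_u)|$ there, for $|\alpha|=2k+2$ and $|u|\le\log n$. By (8), these derivatives of $F$ are at most $C\sigma^{k+1}a_n$. Taylor's theorem gives
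$$
|F(\theta_u)-a_n|\le Ca_n(\delta|u|)^{2k+2}\qquad(|u|\le\log n).
$$

On $\Theta_n$, the integrals of $E_\theta[D]p_0$ and $Lp_0$ are smaller than every power of $1/n$, by Lemma 1(b) and typicality. Together with (6), this shows
$$
\int|E_\theta D-a_nL(\theta)|\,p_0(\theta)\,d\theta\le C\delta^{2k+2}a_n\bar L .
$$
Therefore $A(D)\sim a_n\bar L$ and $\operatorname{err}(D)\le2C\delta^{2k+2}\le\epsilon_n$ for large $n$. Apply (6) and let $c_*\uparrow C_k$. ∎

The construction uses $\theta^*$ only to exhibit a feasible rule. The optimum in Theorem 1 is at least as good, and its definition involves only the model, the prior, $\epsilon$ and $x$.

### C.5 Completion of the Proofs

**Proof of Theorem 2.** Since $g\in\mathcal V$, the law of $G-g$ has support $\mathcal V$. In the curved case it charges the positive definite matrices, so $\underline C(g)>0$. Lemma 2 and the inclusion $\mathcal H_k\subset\mathcal H_{k+1}$ give the stated inequalities. Lemmas 4 and 5 give the limit along every typical sequence.

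In the flat case take $Q$ from (1), so that $\operatorname{tr}(QT)=0$ $\nu$-almost surely. The polynomials
$$
h_t=|w|^2-\operatorname{tr}T+t\big(w^\top Qw-\operatorname{tr}(QT)\big)
$$
belong to $\mathcal H_1$. As $t\to\infty$, $(1-h_t)_+$ decreases to zero almost everywhere, and it is integrable at $t=0$. Hence $C_k(g)=0$, and Lemma 4 alone gives the limit.

In both cases, Lemma 1(c) converts convergence along typical sequences into the stated convergence in distribution. ∎

**Proof of Corollary 1.** Apply Lemma 4 with $k=1$ and Lemma 5 with $(k+1)/2>m$, and then Lemma 1(c). For the last assertion, take $\epsilon_n=n^{-k_n/2-1/4}$ with $k_n\to\infty$ sufficiently slowly. Weak convergence is metrizable, so a diagonal argument in Theorem 2 gives the limit $p_0(\theta^*)\inf_kC_k(G)/\det I$. This is almost surely finite and positive. ∎

**Proof of Theorem 4.** Here the support of $\nu$ contains $I$, so $\underline C>0$ for every regular generator. Apply Lemma 4 with $k=1$ and Lemma 5 with $(k+1)(1-b)>m$, and then Lemma 1(c). ∎

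## Appendix D: Proof of Theorem 3

Here $n'=n$. Fix a typical sequence and a discriminator with error at most $\epsilon=\epsilon_n$. By (6) and Lemma 1(c), it suffices to prove $a\le C\epsilon^{\rho/2-\eta}$ with $C$ independent of $D$. We may assume $a\ge\epsilon^{\rho/2}$.

Put $\Phi(u)=F(\theta_u)$ on the unit ball. As in (8), each derivative of $\Phi$ equals $L(\theta_u)^{-1}E_{\theta_u}[DP]$, where $P$ is a fixed polynomial in the tensors $n^{-j/2}\nabla^j\xi(\theta_u)$. Each such tensor is bounded by $N_j(X)+N_j(x)$. Lemma 1(a) therefore gives $\|\Phi\|_{C^M}\le C_M$ for every $M$. By (7), $a$ is bounded too.

The Gagliardo–Nirenberg inequality on the ball states that, for $M>2$,
$$
\|\Phi-a\|_{C^2}\le C\|\Phi-a\|_{L^1}^{1-\beta}\|\Phi-a\|_{C^M}^{\beta},\qquad \beta=\frac{d+2}{d+M}.
$$
Using (7) and $a\ge\epsilon^{\rho/2}$, we obtain
$$
\|\Phi-a\|_{C^2}\le C(\epsilon a)^{1-\beta}\le Ca\epsilon',\qquad \epsilon'=\epsilon^{1-\beta(1+\rho/2)}. \tag{14}
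$$
Choose $M$ so large that $\epsilon'\to0$ and $(\epsilon')^{\rho/2}\le\epsilon^{\rho/2-\eta}$.

Let $\Delta=Z_n(X)-Z_n(x)$. Direct differentiation gives $\Phi(0)=E_*D$, $\nabla\Phi(0)=E_*[D\Delta]$, and
$$
\nabla^2\Phi(0)=E_*\Big[D\Big(\Delta\Delta^\top-n^{-1/2}\big(G_n(X)-G_n(x)+\Gamma\Delta\big)\Big)\Big].
$$
Take the trace against $Q$. Both $G_n$ terms vanish by (1), so
$$
E_*[D\,\Delta^\top Q\Delta]=\operatorname{tr}\big(Q\nabla^2\Phi(0)\big)+n^{-1/2}\operatorname{tr}\big(Q\,\Gamma\nabla\Phi(0)\big)\le Ca\epsilon' .
$$
By (14), $E_*D=a(1+o(1))$. Markov's inequality now gives, for a large constant $K$,
$$
a/2\le P_*\big(\Delta^\top Q\Delta\le K\epsilon'\big).
$$

This event confines the projection of $Z_n(X)$ onto the range of $Q$ to a $\rho$-dimensional ball of radius $C\sqrt{\epsilon'}$. The characteristic function of that projection has modulus at most $e^{-c|t|^2}$ for $|t|\le c\sqrt n$. By Cramér's condition, it is at most $e^{-c'n}$ elsewhere. Inequality (12) yields
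$$
a\le C\big((\epsilon')^{\rho/2}+e^{-c'n}\big).
$$
Since $\epsilon\ge n^{-m}$, the exponential term is negligible, and $a\le C\epsilon^{\rho/2-\eta}$. ∎
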